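# The Price of Limited Memory for Subsampled Newton Directions: Tight Rates on Quadratic Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—The limited-memory common-directions method combines a subsampled Newton direction with stored search and update directions. Its known convergence rates do not improve with the number $m$ of directions. We determine the worst-case dependence on $m$ for regularized least squares, assuming independent subsets and exact solution of the subsampled systems. Let $K$ bound the curvature that one sampled instance adds to the subsampled Hessian. With a damping term equal to $K$, the expected relative error reaches $\epsilon$ within $O((K/m+\sqrt K)\log(1/\epsilon))$ iterations. We prove a matching lower bound for every fixed damping, every odd $m\ge3$, and all large $K$. It holds on random data with independent features, when the dimension and the subset size are large and each subset is a small part of the data. Both bounds extend to logistic regression near the solution. Without damping, order $K\log K$ iterations can be necessary even with unlimited memory.**

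## I. Introduction

The common-directions method [2], [3] obtains each update by minimizing a quadratic model over a few selected directions. Yen and Lin [1] proposed to supply it with subsampled Newton directions [4], extending the two-direction method of Wang et al. [5]. They argued that directions from different subsets are diverse, and that diverse directions are worth combining. However, their convergence guarantee uses only the newest direction. It does not tell us how much the stored directions help, or how many should be stored.

On a quadratic problem, the method is a flexible conjugate gradient (CG) method [6], [7] with a random preconditioner. Knyazev and Lashuk [8] showed that adversarially varying preconditioners can reduce such methods to steepest descent, regardless of the memory. For independent Gaussian sketches, whose inverses are unbiased up to a scalar, Lacotte and Pilanci [9] proved that flexible CG is at least as fast as their bound for the memoryless method. They also showed that constant heavy-ball momentum does not improve that rate. We know of no earlier tight rate in terms of the memory for subsampled Hessians.

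In this work, we give such a rate. Let $K$ be the parameter defined in (4) below. For quadratic losses, independent subsets, and exactly solved subsampled systems, we obtain the following results.

1) With damping $K$, the method needs $O((K/m+\sqrt K)\log(1/\epsilon))$ iterations for $K\ge1$. The bound holds for every subset size and does not involve the dimension.
2) For $m\ge3$ and large $K$, no fixed damping gives a better worst-case order. This is our main result. It shows that order $\sqrt K$ stored directions are necessary and sufficient for the square-root rate.
3) Without damping, as in [1], the worst case with unlimited memory is slower than that of the damped method with no memory.

The square-root term is in line with earlier accelerated methods that use prescribed momentum [10], [11]. Our upper bound applies Nemirovski's orthogonality argument (see [14], [15]) to a moving window, together with an exchangeability estimate in the style of [16]. The closest negative results are by Kidambi et al. [12], for stochastic gradients with constant momentum, and by Kuruzov et al. [13], for subspace methods with exact gradients on general strongly convex functions. Like [13], we use a trajectory on which each gradient is orthogonal to the memory. In our setting the objective is quadratic, so the trajectory has to be sustained by sampling noise.

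Section II describes the method. Sections III and IV give the upper and lower bounds. Section V discusses their algorithmic consequences, and Section VI concludes. All proofs are in the appendices.

## II. Review of the Common-Directions Method With Subsampled Newton Directions

For instances $(y_i,x_i)$, $i=1,\dots,l$, with $x_i\in R^n$, consider

$$\min_w\ f(w)\equiv\frac12w^Tw+C\sum_{i=1}^l\xi(w;x_i,y_i).\tag{1}$$

Our main examples are the squared loss $(y-w^Tx)^2/2$ and the logistic loss $\log(1+\exp(-yw^Tx))$. Let $w^*$ be the minimizer, and write

$$e_k=w_k-w^*,\quad \Delta_k=f(w_k)-f(w^*),\quad g_k=\nabla f(w_k),\quad H_k=\nabla^2f(w_k).$$

Given a subset $S_k$ of $b$ instances, the search direction is

$$p_k=-(\tilde H_k+\lambda I)^{-1}g_k,\qquad \tilde H_k=I+\frac{Cl}{b}\sum_{i\in S_k}\nabla^2\xi(w_k;x_i,y_i).\tag{2}$$

Here $\lambda\ge0$ is a fixed damping parameter, and we put $\nu=1+\lambda$. The directions in [1] have $\lambda=0$.

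For $m=2h-1$, the **Mixed** strategy [1], [3] uses the subspace

$$V_k=\operatorname{span}\{p_k,\dots,p_{k-h+1},\,u_{k-1},\dots,u_{k-h+1}\}.\tag{3}$$

Vectors with negative indices are zero, so the memory is initially empty. The update direction $u_k$ minimizes $g_k^Tu+u^TH_ku/2$ over $V_k$. The step size is found by backtracking from one, with an Armijo constant below $1/2$. For a quadratic loss, this gives $w_{k+1}=w_k+u_k$.

*Assumption 1:* The loss is convex and twice continuously differentiable in $w$. All indices in all subsets are drawn independently and uniformly, with replacement. The system in (2) and the subspace problem are solved exactly. The number $K$ satisfies

$$\frac{Cl}{b}\max_i\|\nabla^2\xi(w^*;x_i,y_i)\|_2\le K.\tag{4}$$

For example, logistic regression with $\|x_i\|_2\le1$ and $b=l/20$ allows $K=5C$.

## III. Benefit of Stored Directions

*Theorem 1:* Let Assumption 1 hold, let $\lambda\ge K$, and let $m$ be odd. If the loss is quadratic, then for every $w_0$ and every $k$,

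$$E[\Delta_k]\le2\exp\left(-\frac{k}{68(\nu/m+\sqrt\nu)}\right)\Delta_0.\tag{5}$$

For other losses, (5) holds for all $w_0$ in a neighborhood of $w^*$, which may depend on the problem and the parameters.

Take $\lambda=K\ge1$. The iteration bound then decreases in proportion to $1/m$ until $m$ reaches about $\sqrt K$. Because the left side of (4) is proportional to $1/b$, doubling the memory in this range is worth as much as doubling the subset. The theorem does not require any subsampled Hessian to be a good spectral approximation of the full one.

## IV. Limits of Stored Directions

### A. A Matching Lower Bound

With a fixed subset, a quadratic loss, and $m\ge3$, the method is preconditioned CG, for which additional memory is unnecessary. One may therefore suspect that the term $K/m$ comes from a loose analysis. The next theorem shows that it does not.

*Theorem 2:* There are absolute constants $K_0$ and $c$ with the following property. Let $K\ge K_0$, $\lambda\ge0$, $T\ge1$, and $\delta\in(0,1)$, and let $m\ge3$ be odd. For either the squared or the logistic loss, there are a data set, values $C$ and $b$ satisfying (4), and a point $w_0\ne w^*$ such that, under Assumption 1, with probability at least $1-\delta$,

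$$\Delta_k\ge\frac12\exp\left(-\frac{ck}{K/m+\sqrt{K+\lambda}}\right)\Delta_0\quad\text{for all }k\le T.\tag{6}$$

The point $w_0$ can be taken arbitrarily close to $w^*$. The same statement holds for truncated flexible CG, where $V_k=\operatorname{span}\{p_k,u_{k-1},\dots,u_{k-m+1}\}$ and $m\ge2$.

The features in our construction are independent random signs with suitably chosen scales. The numbers $b$, $n$, and $l/b$ are large, depending on $K,\lambda,m,T$, and $\delta$. Combining the two theorems gives the following result.

*Corollary 1:* Let $K\ge K_0$, let $m\ge3$ be odd, and let $\epsilon\le1/8$. Consider the number of iterations needed to guarantee $E[\Delta_k]\le\epsilon\Delta_0$ for all squared-loss problems, subset sizes, and starting points under Assumption 1. Its minimum over $\lambda\ge0$ is

$$\Theta\left(\left(\frac Km+\sqrt K\right)\log\frac1\epsilon\right),$$

and $\lambda=K$ attains this order.

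### B. Interpretation

On our data, the method closely follows a heavy-ball iteration with constant coefficients. With $H=\nabla^2f(w^*)$, its normalized errors satisfy

$$e_i^THe_j\approx q^{\max(i,j)}\quad\text{whenever }|i-j|\le3h+1,$$

where $q$ is the convergence factor. Each new error is therefore nearly $H$-orthogonal to all recent directions, as in exact CG, and the stored directions offer no further progress. Meanwhile, the sampling noise keeps the momentum too small for acceleration. The correlations that could reveal this occur only at lags beyond the memory.

Changing the subset is the cause of the slowdown. Suppose that $\lambda$ is a sufficiently large constant multiple of $K$. On the same squared-loss data, the covariance bound in [18] shows that one fixed subset gives a preconditioned condition number $O(K)$ with high probability. Keeping that subset takes $O(\sqrt K\log(1/\epsilon))$ iterations with $m=3$, whereas redrawing it takes $\Omega(K\log(1/\epsilon))$.

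### C. Weakness of Undamped Directions

For $\lambda=0$, a stronger lower bound holds.

*Theorem 3:* Let $\lambda=0$, $K\ge6$, $T\ge1$, and $\delta\in(0,1)$. There are a squared-loss problem with one non-zero feature per instance and a subset size satisfying (4) such that the following holds under Assumption 1. For every $m$, the method started at $w_0=0$ satisfies, with probability at least $1-\delta$,

$$\Delta_k\ge\frac12\left(1-\frac9{K\ln K}\right)^k\Delta_0\quad\text{for all }k\le T.$$

Here each subset misses a few features, and the direction has very large entries on them. The directions are diverse, but their differences carry no useful information.

## V. Algorithmic Considerations

The term $K/m$ results from storing the most recent directions. It disappears if we store a suitable running combination instead. The following is a version of accelerated methods with subspace search [15] for the directions (2).

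*Proposition 1:* Let Assumption 1 hold with a quadratic loss and $\lambda\ge K$. Replace (3) by $V_k=\operatorname{span}\{p_k,v_k\}$, where $v_0=0$ and

$$v_{k+1}=\left(1-\frac1{5\sqrt\nu}\right)v_k+\frac{\sqrt\nu}5p_k-u_k.$$

Then $E[\Delta_k]\le2\left(1-1/(5\sqrt\nu)\right)^k\Delta_0$.

For linear models, the products $x_i^Tv_k$ obey the same recursion, so maintaining them requires no additional pass over the data.

## VI. Conclusions

For regularized least squares with independent subsets and exact inner solves, the best fixed damping gives the **Mixed** strategy a worst-case iteration count of order $(K/m+\sqrt K)\log(1/\epsilon)$, for $m\ge3$ and large $K$. Our analysis does not cover truncated inner CG, damping tuned to the particular data set, or repeated cycling through a few subsets. The upper bound for non-quadratic losses is local.

## Appendix A: Proofs of Theorem 1 and Proposition 1

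Let $H=\nabla^2f(w^*)$ and $Z_i=(Cl/b)\nabla^2\xi(w^*;x_i,y_i)$. For a random subset $S$, put $B=(\nu I+\sum_{i\in S}Z_i)^{-1}$ and $W=(E[B])^{-1}$.

*Lemma 1:* If $\lambda\ge K$, then $W\preceq H+\lambda I\preceq\nu H$ and $E[B(H+\lambda I)B]\preceq5W^{-1}$.

*Proof:* The first claim follows from operator convexity of the inverse and $H\succeq I$. Let $Z$ be one more independent sample, and put $B_+=(B^{-1}+Z)^{-1}$. Then

$$Z^{1/2}B=(I+Z^{1/2}BZ^{1/2})Z^{1/2}B_+.$$

Since $\|Z^{1/2}BZ^{1/2}\|_2\le K/\nu\le1$, we get $BZB\preceq4B_+ZB_+$. The $b+1$ samples are exchangeable and their sum is at most $B_+^{-1}$, so

$$bE[B_+ZB_+]\preceq E[B_+]\preceq E[B].$$

Finally, $H+\lambda I=\nu I+bE[Z]$ and $\nu B^2\preceq B$. ∎

Suppose that the loss is quadratic, and let $E_k$ denote expectation over $S_k$ given the past. Comparing $u_k$ with $p_k/5$ and using Lemma 1 gives

$$E_k[\Delta_{k+1}]\le\Delta_k-g_k^TW^{-1}g_k/10.$$

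We also have $E_k[p_k]=-W^{-1}g_k$ and $E_k\|p_k\|_W^2\le5g_k^TW^{-1}g_k$. Let $z$ be determined by the past and satisfy $g_k^T(z-e_k)=0$, so that $g_k^Tz=2\Delta_k$. For $a>0$, these facts give

$$E_k\left[\tfrac12\|z+ap_k\|_W^2+25a^2\Delta_{k+1}\right]\le\tfrac12\|z\|_W^2+(25a^2-2a)\Delta_k.\tag{7}$$

*Proof of Theorem 1:* Put $j=\min(h,\lceil\sqrt\nu\rceil)$ and $a=\nu/j$. Fix $t$, and define $z_t=e_t$ and $z_{k+1}=z_k+ap_k$. For $t<k<t+j$,

$$z_k-e_k=\sum_{i=t}^{k-1}(ap_i-u_i)\in V_{k-1},$$

and $g_k$ is orthogonal to $V_{k-1}$. Sum (7) over $t\le k<t+j$. Since $\Delta_k$ is non-increasing and $\|e_t\|_W^2/2\le\nu\Delta_t$,

$$E[\Delta_{t+j}]\le\frac{25a^2+\nu}{25a^2+2\nu}E[\Delta_t]\le\left(1-\frac{j^2}{33\nu}\right)E[\Delta_t].\tag{8}$$

We used $j^2\le4\nu$. Iterating (8) and using $\nu/j\le2(\nu/m+\sqrt\nu)$ proves (5), even if 33 is replaced by 34.

For a general loss, the iterates remain in the initial sublevel set. As $\Delta_0\to0$, all relevant full and subsampled Hessians converge uniformly to their values at $w^*$, and the unit step is accepted. Within one window, all vectors above are $O(\sqrt{\Delta_t})$. Up to $o(\sqrt{\Delta_t})$, we have $p_k=-BHe_k$ with $B$ formed from $S_k$, and $He_k$ equals the vector $g_{k-1}+H_{k-1}u_{k-1}$, which is orthogonal to $V_{k-1}$. Function values agree with the quadratic model up to $o(\Delta_t)$. Thus (7) holds with an additive error $o(\Delta_t)$, uniformly over the subsets. This gives (8) with 34 in a small enough neighborhood. ∎

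*Proof of Proposition 1:* Put $a=\sqrt\nu/5$ and $\varrho=a/\nu$. Since $v_k\in V_{k-1}$, we may apply (7) to $z=e_k+(1-\varrho)v_k$, for which $z+ap_k=e_{k+1}+v_{k+1}$. By convexity,

$$\tfrac12\|z\|_W^2\le\tfrac{1-\varrho}2\|e_k+v_k\|_W^2+a\Delta_k.$$

Hence $\frac12\|e_k+v_k\|_W^2+\nu\Delta_k$ contracts by $1-\varrho$ in expectation. Its initial value is at most $2\nu\Delta_0$. ∎

## Appendix B: Proof of Theorem 2

We construct a noisy recursion whose errors have the desired inner products, realize it by subsampling, and show that the method follows it. The symbols $\asymp$ and $\lesssim$ hide absolute constants. Constants in $O(\cdot)$ may depend on $K,\lambda,m,T$, but not on $b$ or on the small parameter $\eta$ below. Put $L=4h$.

### A. A Formal Recursion

For parameters $s,\tau>0$, define

$$q=e^{-2s},\quad\rho=e^{-s-\tau},\quad\theta=\rho^2,\quad Q=e^{2\tau},\quad\gamma=Q\rho,\quad\sigma=\rho/Q,\quad\kappa=\frac1{1+\rho\sigma}.$$

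Note that $q=Q\theta=\rho\gamma$ and $\rho\sigma=\theta^2/q$. Let $\kappa_0=\kappa$ and $\kappa_k=1$ for $k\ge1$. Also put

$$A(t)=1+\theta-2\rho t,\qquad c_k=(1-q)(q-\theta)q^k.$$

Let $M$ and $N$ be linear functionals on polynomials in $t$, with $M(1)=N(1)=1$. Consider combinations of symbols $e_0,\zeta_0,\zeta_1,\dots$ with polynomial coefficients. Define a symmetric bilinear form by making multiples of different symbols orthogonal and setting

$$\langle\psi e_0,\psi'e_0\rangle=M(\psi\psi'),\qquad\langle\psi\zeta_k,\psi'\zeta_k\rangle=\frac{c_k}{\kappa_k}N(\psi\psi').$$

The recursion is $r_k=Ae_k+\zeta_k$ and $e_{k+1}=e_k+u_k$, where

$$u_0=-\kappa r_0,\qquad u_k=\theta u_{k-1}-r_k+\eta u_{k-h}\quad(k\ge1).\tag{9}$$

The small last term will prevent the subspace (3) from degenerating. We can write

$$e_k=F_ke_0-\sum_{i<k}\kappa_iG_{k-i}\zeta_i,\tag{10}$$

where $F_k$ and $G_k$ are polynomials of exact degrees $k$ and $k-1$, with coefficients that are polynomial in $\eta$.

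Let $D(i,j)=\langle e_i,e_j\rangle-q^{\max(i,j)}$. Multiplication by $A$ is symmetric, so for $i<j$,

$$\langle r_i,e_j\rangle-\langle e_i,r_j\rangle=\langle\zeta_i,e_j\rangle=-c_iN(G_{j-i}).\tag{11}$$

By (9), the left side is a linear expression in the inner products of the errors. If these were $q^{\max(i,j)}$, then $\langle u_i,e_j\rangle$ would be zero for $i<j$ and $-(1-q)q^i$ otherwise. Substitution shows that these values satisfy (11) at lag $d=j-i$ exactly when

$$N(G_d)=q^{d-1}-\frac{\eta q^{d-h}}{q-\theta}\mathbf 1_{\{d\ge h\}}.\tag{12}$$

Under (12), equation (11) is therefore a homogeneous linear relation among

$$D(i,j+1),\quad D(i+1,j),\quad D(i,j),\quad D(i,j-1),\quad D(i-1,j),\tag{13}$$

and $\eta$ times entries of lag at most $d+h$. The first two entries in (13) have non-zero coefficients, and the last is absent when $i=0$.

### B. Positive Measures

*Lemma 2:* There is an absolute constant $c_*\in(0,1/2]$ with the following property. Let $\eta=0$, and suppose that either

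(a) $\tau L\le c_*$ and $s\le c_*\tau$, or

(b) $\tau<s\le1$.

Then there are probability measures $N$ on $[-1,1]$ and $M$ on $[-1,1]\cup\{\cosh\tau\}$ such that (12) holds for $d\le L$ and $D(i,i)=D(i,i+1)=0$ for all $i$. Both have densities bounded away from zero on $[-1/2,1/2]$. Moreover, $\Lambda\equiv\int A^{-1}dN$ satisfies $\Lambda\asymp L$ in case (a) and $\Lambda\asymp1/s$ in case (b).

*Proof:* Let $U_j$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$ and $U_{-2}=-1$. Then

$$G_d=\rho^{d-1}U_{d-1},\qquad F_k=\kappa\rho^k\left(U_k+(\sigma-\rho)U_{k-1}-\rho\sigma U_{k-2}\right).$$

Describe a functional by $\hat M(z)=\sum_{j\ge0}M(U_j)z^j$. For a measure, $\hat M(z)=\int(1-2tz+z^2)^{-1}dM$, so $\Lambda=\hat N(\rho)$. If $\hat M$ is rational with no pole in the closed unit disc, then $M$ has the signed density

$$\operatorname{Im}(z\hat M(z))/\sin\omega,\qquad z=e^{\mathrm i\omega},\quad t=\cos\omega,\tag{14}$$

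with respect to the semicircle law, for which the $U_j$ are orthonormal.

Put $J(z)=(1-\rho z)(1+\sigma z)$, and begin with

$$\hat N_0=\frac1{1-\gamma z},\qquad\hat M_0=\frac{1+\rho^3z}{(1-\gamma z)J}.$$

The functional $N_0$ satisfies (12) for all $d$. Also,

$$\sum_k\rho^{-k}M_0(F_k)z^k=\kappa J\hat M_0+\kappa\rho\sigma=\frac1{1-\gamma z},$$

so $D(0,k)=0$ for all $k$. Solving (13) for $D(i+1,j)$ and using induction on $i$ gives $D\equiv0$. By direct calculation, expression (14) equals $|1-\gamma z|^{-2}$ for $N_0$, and for $M_0$ it equals

$$\frac{(1-q)(1+\gamma\sigma)(1+\rho\sigma)}{|(1-\gamma z)J(z)|^2}.\tag{15}$$

In case (b), we have $\gamma<1$, so this pair proves the lemma.

In case (a), we must remove the pole at $1/\gamma$. Define

$$\Phi(z)=\beta z^L(1+z)(1+e^\tau z)(1+\sigma z)^2(1+z+\dots+z^{L-1}),$$

where $\beta\asymp1/L$ is chosen so that $\Phi(1/\gamma)=1$. Set

$$\hat N=\frac{1-\Phi}{1-\gamma z},\qquad\hat M=\hat M_0+\frac{(1-q)(Q-1)z^2(1+\theta z^2)\Phi}{\kappa J^2(1-Qz^2)(1-\gamma z)}.\tag{16}$$

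Then $\hat N$ is a polynomial of degree $2L+2$. Its $j$th coefficient lies in $[0,\gamma^j]$ and equals $\gamma^j$ for $j<L$. This gives (12) for $d\le L$ and $\Lambda\asymp L$.

*The two diagonals.* Let $X(i,j)=\rho^{-i-j}\langle e_i,e_j\rangle$. For $i\ge1$ and $j\in\{i,i+1\}$, consider $X(i,j)-X(i-1,j-1)$ as a sequence indexed by $i+j$. Use (10) and the identity $U_iU_j-U_{i-1}U_{j-1}=U_{i+j}$. Replacing $(M_0,N_0)$ by $(M,N)$ changes the generating function of this sequence by

$$\kappa^2J^2(\hat M-\hat M_0)+(1-q)(Q-1)z^2\left(\kappa+\frac{Qz^2}{1-Qz^2}\right)(\hat N-\hat N_0).$$

The large parenthesis equals $\kappa(1+\theta z^2)/(1-Qz^2)$, so the change is zero by (16). The values $X(0,0)$ and $X(0,1)$ are also unchanged. Hence $D(i,i)=D(i,i+1)=0$.

*Positivity of $N$.* Define the polynomials

$$\Xi=\frac{(1+\gamma)z\Phi}{1+z}=\sum_j\Xi_jz^j,\qquad R=\frac{1-\Xi}{1-\gamma z}=\sum_{j\le2L+2}R_jz^j.$$

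We have $0\le R_j\le\gamma^j$ and $\Xi_j\ge0$, with $\Xi_j\ge\beta$ for $L<j\le2L$. The identity $(1+\gamma)z\hat N=(1+z)R-1$ gives

$$(1+\gamma)\operatorname{Im}(z\hat N)=\cot(\omega/2)\operatorname{Re}((1-z)R).$$

Since $(1-z)R=1-\Xi+(\gamma-1)zR$ vanishes at $z=1$, its real part is

$$\sum_j\Xi_j(1-\cos j\omega)-(\gamma-1)\sum_jR_j(1-\cos(j+1)\omega).$$

The first term is at least $\beta(L-|\sum_{j<L}z^j|)\gtrsim\min(1,L^2\omega^2)$. The subtracted term is $\lesssim\tau L\min(1,L^2\omega^2)$. Thus the density is positive for $0<\omega<\pi$ if $c_*$ is small.

*Positivity of $M$.* At $z=1/\gamma$, we have

$$1+\rho^3z=\frac1\kappa,\quad J=(1-Q^{-1})(1+\theta z^2),\quad\frac{z^2}{1-Qz^2}=-\frac1{Q(1-q)}.$$

The poles of the two terms of $\hat M$ at this point therefore cancel. The only remaining pole in the closed disc is the simple pole $z=e^{-\tau}$, where $(1-e^\tau z)\hat M$ has a positive limit. We remove it by subtracting a positive multiple of $1/((1-e^\tau z)(1-e^{-\tau}z))$. This function represents an atom at $\cosh\tau$ and contributes zero to (14).

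It remains to show that (14) is positive. Put

$$m_1=(1-\gamma z)(1-\rho z)/z,\qquad m_2=(1-e^\tau z)(1-\rho z)/z.$$

Then $z(\hat M-\hat M_0)=(1-q)(Q-1)\Psi/(m_1m_2)$, where $\Psi$ is a polynomial with nonnegative coefficients, degree $\lesssim L$, and $\Psi(1)\lesssim1$. On the upper unit semicircle,

$$|\Psi|\lesssim1,\quad|\operatorname{Im}\Psi|\lesssim L\sin\omega,\quad|m_1|\asymp|m_2|\gtrsim\tau^2,\quad|\operatorname{Im}m_{1,2}|\lesssim s\sin\omega.$$

The contribution of $\hat M-\hat M_0$ to (14) thus has absolute value $\lesssim(\tau L+s/\tau)s/|m_1|^2$. Expression (15) is $\gtrsim s/|m_1|^2$, and it dominates if $c_*$ is small. ∎

*Lemma 3:* For small $\eta>0$, the measures of Lemma 2 can be modified, keeping their supports and $\Lambda$, so that

$$D(i,j)=O(\eta^2)\quad\text{for }i,j\le T,\ |i-j|\le3h+1.\tag{17}$$

*Proof:* The functions $G_1,\dots,G_L,1/A$ are linearly independent. An $O(\eta)$ change of the density of $N$ on $[-1/2,1/2]$ therefore enforces (12) for $d\le L$ and preserves $\Lambda$. The polynomials $F_i^2$ and $F_iF_{i+1}$ have distinct degrees, so a similar change of $M$ enforces $D=0$ at lags zero and one, up to index $T$. Both remain probability measures for small $\eta$.

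Solve (13) for $D(i,j+1)$, using induction on the lag and then on $i$. All entries are bounded, so $D=O(\eta)$ at lags up to $L+1$. Repeating the induction with this bound gives $D=O(\eta^2)$ at lags up to $L+2-h=3h+2$. ∎

### C. Choice of Parameters

Put

$$\chi=\frac K{3\nu},\qquad Y=\frac\chi{1+\chi},\qquad\Gamma=(1+\chi)\nu-1=\lambda+\frac K3.$$

For $K\ge3$, we have $Y\Gamma\ge K/6$. Define

$$a=\kappa\left[(q-\theta)\Lambda\left(\frac1Y+\frac1\Gamma\right)+\frac1\Gamma\right],\qquad\phi(t)=aA(t)-\frac1\Gamma.\tag{18}$$

Choose, in this order, absolute constants $c'\le c_*$ small, $C'$ large, and $K_0$ large. Let $\tau_1=c'Y/L$.

- If $\tau_1^2\Gamma\ge C'/c_*$, take $\tau=\tau_1$ and $s=C'/(\tau\Gamma)$. This is case (a).
- Otherwise, take $s=\sqrt{C'/\Gamma}$ and $\tau=c'Ys$. This is case (b).

In both cases, $(q-\theta)\Lambda\asymp c'Y$, so $a\asymp c'$. On the supports of the measures,

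$$4\ge A\ge A(\cosh\tau)=(1-e^{-s})(1-e^{-s-2\tau})\gtrsim C'/\Gamma.$$

Our choices therefore ensure $1/\Gamma\le\phi\le1/2$. With the constants now fixed, both cases give

$$1/s\gtrsim\tau_1\Gamma+\sqrt\Gamma\gtrsim K/m+\sqrt{K+\lambda}.\tag{19}$$

We record the reason for (18). For $k<T$, equations (9) and (17) give

$$\kappa_k\langle r_k,r_k\rangle=(1-q)q^k/\kappa+O(\eta^2),\qquad\kappa_k\langle r_k,e_k\rangle=(1-q)q^k+O(\eta^2).$$

Since $r_k=Ae_k+\zeta_k$ and $\zeta_k$ is orthogonal to $e_k$ and $Ae_k$, it follows that

$$\langle Ae_k,\phi e_k\rangle=\frac{c_k}{\kappa_k}\left(\frac\Lambda Y+\frac\Lambda\Gamma-a\right)+O(\eta^2).\tag{20}$$

### D. Realization by Subsampling

Fix $\eta$ and let $b\to\infty$. Choose points $t_1,\dots,t_n$ in the supports such that $b^{-1}\sum_i\delta_{t_i}$ converges weakly to $Y\,dN/(\Lambda A\phi)$. We identify a function of $t$ with the diagonal matrix of its values at these points. Put

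$$\Sigma=\frac{(1+\chi)\nu\phi}{1-\phi},\qquad H=I+\Sigma,\qquad\langle v,v'\rangle=v^THv'.$$

After adding $o(b)$ points, choose $\bar e_0$ so that $\sum_iH_{ii}\bar e_{0,i}^2\delta_{t_i}$ converges weakly to $M$.

Draw $b^3$ independent vectors, each equal to $\Sigma^{1/2}$ times a vector of independent uniform signs. Include each vector once with each label $\pm1$. Take $C=1/l$ for the squared loss and $C=4/l$ for the logistic loss. Then $w^*=0$, and the left side of (4) is

$$\frac{\operatorname{tr}\Sigma}b\le2(1+\chi)\nu Y+o(1)=\frac{2K}3+o(1).$$

Also, $E\|\nabla^2f(0)-H\|_F^2=O(n^2/b^3)\to0$. With probability tending to one, no feature vector is drawn twice in the first $T$ subsets. By coupling, we may treat the sampled vectors as independent. Let $B_k=(\nu I+b^{-1}\sum_{i\in S_k}x_ix_i^T)^{-1}$.

We use the following case of [17, Theorem 1]. Let $n/b$ be bounded above and away from zero. Let $\Omega$ and $\Sigma$ be diagonal, with entries in a fixed compact subset of $(0,\infty)$, and let $x_1,\dots,x_b$ be independent vectors as above. For all deterministic bounded sequences $v,v'$,

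$$v^T\left[\Big(\Omega+\frac1b\sum_ix_ix_i^T\Big)^{-1}-\Big(\Omega+\frac\Sigma{1+\chi_b}\Big)^{-1}\right]v'\to0\tag{21}$$

in probability. Here $\chi_b$ is the unique positive solution of $\chi_b=b^{-1}\operatorname{tr}[\Sigma(\Omega+\Sigma/(1+\chi_b))^{-1}]$. By conditioning, (21) also applies to bounded vectors independent of the sample.

For $\Omega=\nu I$, our choices give $\chi_b\to\chi$. The limiting deterministic inverse is $\bar B=(1-\phi)/\nu$. With $\alpha=\nu/(a\Gamma)$, we have

$$\Sigma\bar B=(1+\chi)\phi,\qquad\alpha\bar BH=A.$$

Define a reference sequence $\bar e_k,\bar u_k$ by (9), using $\bar r_k=\alpha B_kH\bar e_k$. Then $\bar r_k=A\bar e_k+\bar\zeta_k$, where $\bar\zeta_k=\alpha(B_k-\bar B)H\bar e_k$. By (21), $\bar\zeta_k$ is asymptotically orthogonal to every bounded vector determined by earlier subsets.

To find its second moments, let $\psi$ be a polynomial and $g=H\bar e_k$. Apply (21) with $v=v'=g$ and $\Omega=\nu I+xH\psi$, and differentiate at the scalar value $x=0$. This is valid because both quadratic forms have uniformly bounded second derivatives near zero. Subtracting the terms already controlled by (21) gives

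$$\langle\bar\zeta_k,\psi\bar\zeta_k\rangle=\frac{\alpha^2\,(g^T\bar B\Sigma\bar Bg)\,b^{-1}\operatorname{tr}(\Sigma\bar B^2H\psi)}{(1+\chi)^2(1-b^{-1}\operatorname{tr}\phi^2)}+o(1).$$

Now $b^{-1}\operatorname{tr}(\phi A\psi)\to YN(\psi)/\Lambda$ and $b^{-1}\operatorname{tr}\phi^2\to Y(a/\Lambda-1/\Gamma)\le1/2$. Therefore, in probability,

$$\langle\bar\zeta_k,\psi\bar\zeta_k\rangle=\frac{\langle A\bar e_k,\phi\bar e_k\rangle}{\Lambda/Y+\Lambda/\Gamma-a}N(\psi)+o(1).\tag{22}$$

By induction on $k$, equations (10), (20), and (22) show that these moments equal the formal values $c_kN(\psi)/\kappa_k$, up to $O(\eta^2)+o(1)$. Thus, with probability tending to one,

$$\langle\bar e_i,\bar e_j\rangle=q^{\max(i,j)}+O(\eta^2)\quad\text{for }i,j\le T,\ |i-j|\le3h+1.\tag{23}$$

### E. The Method Follows the Reference Sequence

Start the method at a sufficiently small multiple of $\bar e_0$, and divide all its vectors by that multiple. Let $\Pi_k$ be the $H$-orthogonal projection onto $V_k$. With probability tending to one, unit steps are accepted and

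$$r_k\equiv-\alpha p_k=\alpha B_kHe_k+O(\eta^2),\qquad e_{k+1}=(I-\Pi_k)e_k+O(\eta^2).\tag{24}$$

The errors account for $\nabla^2f(0)-H$ and for the variation of the logistic Hessians. They are uniform over the subspace $V_k$.

We prove by induction that $e_k=\bar e_k+O(\eta^2)$. Suppose this holds up to index $k<T$. Then $r_j$ for $j\le k$ and $u_j$ for $j<k$ also match their reference values to $O(\eta^2)$. Define

$$\mathcal U_k(d)=\operatorname{span}\{\bar u_i:\max(0,k-d)\le i\le k\}.$$

By (23), the generators of $\mathcal U_k(3h)$ have norms bounded away from zero. Up to $O(\eta^2)$, they are orthogonal to one another and to $\bar e_{k+1}$.

We claim that every unit vector in $V_k$ is within $O(\eta^2)$ of $\mathcal U_k(3h)$. Note that $\dim V_k\le\min(k+1,2h-1)$, because all updates are combinations of search directions. For $k<h$, the vectors $r_k,u_{k-1},\dots,u_0$ form a well-conditioned basis, which proves the claim.

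For $k\ge h$, consider the following vectors of $V_j$:

$$v_j=r_{j-h+1}+u_{j-h+1}=\theta\bar u_{j-h}+\eta\bar u_{j-2h+1}+O(\eta^2)\qquad(h\le j\le k),$$

$$d_j=(r_j-\theta u_{j-1}+u_j)/\eta=\bar u_{j-h}+O(\eta)\qquad(h\le j<k).$$

The space $V_k$ contains

$$r_k,\quad u_{k-1},\dots,u_{k-h+1},\quad v_k,\quad d_j\ \ (\max(h,k-h+2)\le j<k).\tag{25}$$

These are $\min(k+1,2h-1)$ vectors. Up to $O(\eta)$, they equal $\theta\bar u_{k-1}-\bar u_k$ and non-zero multiples of distinct earlier $\bar u_i$. Hence they form a well-conditioned basis of $V_k$. All lie within $O(\eta)$ of $\mathcal U_k(2h)$, and all except the $d_j$ lie within $O(\eta^2)$ of it.

The same description applies to each earlier $V_j$ with $j\ge h$. The vector $d_j-v_j/\theta$ belongs to $V_j$ and has norm $O(\eta)$, so it is within $O(\eta^2)$ of $\mathcal U_j(2h)$. The same is then true of $d_j$. For the indices in (25), $\mathcal U_j(2h)\subseteq\mathcal U_k(3h)$, and the claim follows.

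The claim gives $\Pi_k\bar e_{k+1}=O(\eta^2)$. Moreover, $\bar u_k$ is within $O(\eta^2)$ of $V_k$. To see this, use $-\kappa r_0$ if $k=0$, use $\theta u_{k-1}-r_k$ if $0<k<h$, and add $\eta v_k/\theta$ to the latter if $k\ge h$. By (24),

$$e_{k+1}=(I-\Pi_k)(\bar e_k+\bar u_k)+O(\eta^2)=\bar e_{k+1}+O(\eta^2).$$

This completes the induction, so $\Delta_k/\Delta_0=q^k+O(\eta^2)$ for $k\le T$. Choose $\eta$ small and then $b$ large. Equation (19) gives (6) with probability at least $1-\delta$ over the data and the subsets. By averaging, it holds with this probability for some fixed data set.

For truncated flexible CG, take $h=m$, omit the last term of (9), and use the measures of Lemma 2 unchanged. The vectors $r_k,u_{k-1},\dots,u_{k-m+1}$ with nonnegative indices are already a well-conditioned basis. The same induction applies, with $\eta^2$ serving only as an error tolerance. ∎

## Appendix C: Proof of Theorem 3

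Let the $l=n$ instances be the coordinate vectors, all with label one. Take $b=\lceil n\ell\rceil$, where $\ell=\ln(K\ln K)$, and $C=Kb/n$. Then (4) holds, the Hessian is a multiple of $I$, and all entries of $e_0$ are equal. We use the Euclidean inner product and normalize $\|e_0\|=1$.

Up to a scalar, $p_k=B_ke_k$, where $B_k$ is diagonal with entries $1/(1+KN_i)$ and $N_i$ counts the draws of instance $i$. As $n\to\infty$, any two counts converge to independent Poisson variables with mean $\ell$. Let $\beta$ and $v$ be the limiting mean and variance of a diagonal entry. Using $1/N\le2/(N+1)$ for $N\ge1$,

$$\beta\le e^{-\ell}+\frac2{K\ell}\le\frac3{K\ln K},\qquad\beta^2+v\ge e^{-\ell}=\frac1{K\ln K}.\tag{26}$$

Write $B_ke_k=\beta e_k+\zeta_k$. We show inductively that the following hold with probability tending to one:

- The vectors $e_k$ and $\zeta_k$ have entries $O(n^{-1/2})$ and norms bounded away from zero.
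- The vectors $e_0,\zeta_0,\dots,\zeta_k$ are orthogonal up to $o(1)$.
- $\|\zeta_k\|^2=v\|e_k\|^2+o(1)$.

Suppose these hold before index $k$. The system $e_0,B_0e_0,\dots,B_{k-1}e_{k-1}$ is unit triangular with bounded coefficients in $e_0,\zeta_0,\dots,\zeta_{k-1}$, so it is well conditioned. Since $\|e_k\|\le1$, we have $e_k=e_0+\sum_{j<k}t_jB_je_j$ with bounded $t_j$. This gives the entry bounds. Chebyshev's inequality, conditional on the past, then gives the last two properties.

For the lower bound on the norm, put

$$z_k=e_0-\beta\sum_{j<k}\frac{\zeta_j}{\|\zeta_j\|^2}.$$

Induction on $j$ gives $z_k^Te_j=1+o(1)$ for $j\le k$ and $z_k^TB_je_j=o(1)$ for $j<k$. Hence $\|e_k\|\,\|z_k\|\ge1-o(1)$, and

$$\|z_{k+1}\|^2=\|z_k\|^2+\frac{\beta^2}{v\|e_k\|^2}+o(1)\le\left(1+\frac{\beta^2}v\right)\|z_k\|^2+o(1).$$

It follows that $\|e_k\|^2\ge(1-\beta^2/(\beta^2+v))^k-o(1)$, which closes the induction. Equation (26) gives the stated rate. Only finitely many values of $m$ lead to different methods in the first $T$ iterations, so one large $n$ works for all $m$. ∎
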